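# The Limits of Partner Selection under Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Russell, Leung and Turrini showed that simple partner selection rules promote cooperation among policy-gradient learners in the Prisoner's Dilemma when the population has enough variance. We determine how much any stay-or-switch rule can achieve in their model, allowing randomisation and full memory of the episode. Let $b$ be the benefit of cooperation, $c$ its cost and $H$ the episode length. We find the exact maximal incentive that a rule can create per unit of variance, which grows as $13bH^3/24$. We then prove that no rule keeps the long-run defection rate below $(24/5-o(1))\,c/(bH^2)$, in the mean dynamics or under sampled REINFORCE with a small learning rate. A bound of the same order holds at every learning rate. Finally, we construct rules that approach the constant $24/5$ under sampled REINFORCE, from any initial distribution with mass near both pure strategies. This holds with high probability when episodes are long, the learning rate is small and the population is large.

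## 1 Introduction

In a social dilemma, a self-interested learner cooperates only if defection has a later cost. Partner selection supplies such a cost, since an agent that defects may lose a good partner and receive a worse one. The threat requires worse partners to exist, so it weakens as cooperation spreads.

Russell, Leung and Turrini [1] analysed this mechanism for policy-gradient learners. They studied Out-for-Tat (OFT), which keeps a pair together only after mutual cooperation, and Reverse Out-for-Tat (ROFT), which does so only after mutual defection. Under both rules, every agent's cooperation increases in the mean dynamics while the population variance exceeds $cH/(b(H-1))$. For $H=2$, they proved that such a population moves to a more cooperative limit that falls short of full cooperation.

This leaves open how much of the shortfall is due to the choice of rule. A matchmaker could remember the whole episode, test each opponent, and assign bad opponents as a punishment. We ask how little variance it would need, and how few defectors it could leave.

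**Contribution** We answer both questions over all stay-or-switch rules in the model of [1].

- For every $H\ge2$, we find the best constant in the bound on the incentive to cooperate in terms of variance (Theorem 3.1).
- We prove that no rule keeps defection below $(24/5-o(1))c/(bH^2)$ in the mean dynamics, or in the agent-based model as the learning rate tends to zero. At any learning rate, no rule keeps it bounded below $3c/(b(H^2-1))$ by a fixed margin (Theorems 3.2 and 4.1).
- We show that $24/5$ is the optimal constant in the agent-based model (Theorem 4.2). The initial distribution may be any law on $(0,1)$ with mass near both endpoints, such as a Beta distribution. We take $H$ large, then the learning rate small, then the population large.

By comparison, whenever agents converge to pure strategies under OFT or ROFT, a fraction of at least $c/(b+c)$ defect, whatever the value of $H$ (Proposition 5.1).

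**Related Literature** *Partner selection.* The idea that partner choice needs variation is established in biology [2, 3]. Ghosh and Ray [4] use uncooperative types to make separation costly. Equilibria and evolution with the option to leave are studied in [5, 6, 7], and replicator dynamics with restarts in [8]. These works concern equilibrium or evolutionary selection. The closest work on learning is [1], which treats four fixed rules. We know of no earlier bound for policy-gradient learners that covers all rules.

*Bandits.* Choosing whether to keep an opponent of unknown type is an infinite-armed Bernoulli bandit problem without recall. Our construction uses the success-run strategies of Berry et al. [9], mainly to find bad opponents.

*Policy Gradient Dynamics.* Softmax policy gradient with a constant learning rate converges in stationary bandits [10, 11]. Powers of the odds, which we use as Lyapunov functions, play the same role in [11]. In our setting the rewards depend on the population, and the main difficulty is to keep the population in a favourable region for all time.

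## 2 Background

This section recalls the game and the learning algorithm of [1].

### 2.1 Repeated Prisoner's Dilemma

An episode has rounds $h=0,\dots,H-1$, with $H\ge2$. Let $a_h,a_h'\in\{0,1\}$ be the actions of the focal agent and its opponent, where $1$ means cooperate (C) and $0$ means defect (D). The focal agent receives
$$r_h=ba_h'+c(1-a_h),\qquad b>c>0 .$$

### 2.2 Policy Gradient

An agent with policy $x$ cooperates with probability $x$, independently in each round. Let $z=\ln(x/(1-x))$ be the difference of its two softmax parameters. REINFORCE [12], with learning rate $\alpha$ and zero baseline, changes $z$ after an episode by
$$\Delta z=2\alpha\sum_{h=0}^{H-1}R^h(a_h-x),\qquad R^h=\sum_{l\ge h}r_l . \tag{1}$$

## 3 Model Formulation

In this section we define general rules and bound the incentives they can create. Derivations are in Appendix A and all proofs are in Appendix B.

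### 3.1 Setup

Let $\rho$ be the distribution of policies. We write $Y\sim\rho$ and $U=1-Y$, and call $q=\mathbb EU$ the *defection rate*. The first opponent is drawn from $\rho$. Before each later round, a *rule* either keeps the opponent or switches to an independent draw from $\rho$. The rule may use all earlier actions in the episode, its own earlier decisions and random coins. It does not see the identity or policy of an opponent.

Let $M(x)$ be the expected number of rounds in which the opponent cooperates. It is a polynomial in $x$ and finitely many moments of $\rho$. The episodic reward difference of [1] is
$$\Delta G[\rho](x)=bM'(x)-cH,\qquad\text{and}\qquad \mathbb E\,\Delta z=2\alpha x(1-x)\,\Delta G[\rho](x). \tag{2}$$

Put $K=\lceil H/2\rceil$ and $k_j=\max(j,K)$, and define
$$P_H=\sum_{h=1}^{H-1}h^2,\qquad B_H=\sum_{j=1}^{H-1}k_j(H-k_j),\qquad \bar B_H=B_H+K(H-K).$$
Then $P_H=H^3/3+O(H^2)$, while $B_H$ and $\bar B_H$ both equal $5H^3/24+O(H^2)$.

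### 3.2 Limits on the Reward Structure

Our first result makes the need for variance quantitative.

**Theorem 3.1.** *For every rule, every $\rho$ and every $x\in[0,1]$,*
$$\Delta G[\rho](x)\le b\,(P_H+B_H)\operatorname{Var}(\rho)-cH .$$
*The constant is optimal for each $H\ge2$. There is a rule such that, for $\rho$ uniform on $[1-\eta,1]$, we have $M'(x)/\operatorname{Var}(\rho)\to P_H+B_H$ as $\eta\to0$, uniformly on the support of $\rho$.*

Cooperation can therefore be favoured only if
$$\operatorname{Var}(\rho)>\frac{cH}{b(P_H+B_H)}\sim\frac{24}{13}\cdot\frac{c}{bH^2}.$$
For fixed $H$, this threshold is sharp as $c/b\to0$. The extremal rule keeps a pair together when both players have a clean record or neither does. In the first half of the episode, it also makes a clean focal agent keep a defecting opponent.

The long-run behaviour is controlled by a second bound, in terms of the defection rate.

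**Proposition 3.1.** *For every rule, every $\rho$ and every $x\in[0,1]$,*
$$xM'(x)\le \bar B_H\,q\qquad\text{and}\qquad M'(x)\le \tfrac13(H^3-H)\,q .$$

### 3.3 Evolution of the Mean Dynamics

In the mean dynamics, each policy follows $\dot x=2\alpha x^2(1-x)^2\Delta G[\rho_t](x)$, and $\rho_t$ is transported by this flow. Let $q_t$ be its defection rate.

**Theorem 3.2.** *Let $\rho_0$ be a probability measure on $(0,1)$. Under any rule, even one that varies with time, every solution satisfies*
$$\liminf_{T\to\infty}\frac1T\int_0^Tq_t\,dt\ \ge\ \frac{cH}{cH+b\bar B_H}.$$

The right-hand side equals $(1-O(1/H))\,q_H$, where
$$q_H:=\frac{cH}{bB_H}\sim\frac{24}{5}\cdot\frac{c}{bH^2}.$$

## 4 Stochastic Dynamics

We now treat the agent-based model directly, without a diffusion approximation. There are $N$ agents with initial policies in $(0,1)$. After $t$ episodes, $\rho_t$ is the empirical distribution of their policies. In the next episode a uniformly chosen agent is focal, and it alone updates by (1). Its opponents are drawn with replacement from $\rho_t$, which includes its own policy.

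### 4.1 Population Evolution

Sampling noise creates variance, and [1] observed that it can help cooperation. The next result limits this help. Put $\Lambda=2H^2(b+c)$.

**Theorem 4.1.** *Fix $N$ and the initial policies. Allow the rule to be chosen before each episode as a function of the past.*

*(i) For every $\alpha>0$, almost surely $\displaystyle\limsup_{t\to\infty} q_t\ge\frac{3c}{b(H^2-1)}$.*

*(ii) If $A:=cH-\alpha\Lambda^2/2>0$, then almost surely*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}q_t\ \ge\ \frac{A}{A+b\bar B_H}.$$

As $\alpha\to0$, the bound in (ii) tends to that of Theorem 3.2.

### 4.2 Limiting Distribution under a Near-Optimal Rule

To match this bound, a rule must convert almost all defectors and then stop. The last defectors are needed to keep the cooperators cooperating.

A *$(D,m)$-search* starts with a fresh opponent. An opponent that defects in its first $m$ rounds is *locked*, meaning that it is kept from then on. An opponent that cooperates before being locked is replaced at once. A *$(C,m)$-search* is defined with the two actions exchanged.

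Fix $\varepsilon\in(0,1]$ and an integer $L\ge36/\varepsilon$ with $bL2^{2-L}\le c$. For $H>L$, put $J=\lceil\ln H\rceil$. At the start of each episode, the rule $\mathcal R_\varepsilon$ picks one of two modes.

**Mode I, with probability $\varepsilon/(1+\varepsilon)$.** Switch before each of rounds $1,\dots,L$. From round $L$, run a $(C,J)$-search if the focal agent cooperated in all of the first $L$ rounds, and a $(D,J)$-search otherwise.

**Mode II, with probability $1/(1+\varepsilon)$.** Run a $(D,2)$-search from round $0$, with two exceptions.

1. Before each round $k\ge K$, restart the search with a fresh opponent if the focal agent has never defected.
2. Let $k$ be the first round $k\ge K$ before which the focal agent has cooperated. Suppose it has cooperated exactly once so far, and its current opponent has played at least three rounds and defected in the first three. Then, with probability $(1+\varepsilon)/(1+6\varepsilon)$, switch before round $k$ and before every later round.

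Mode I creates an initial group of reliable cooperators. Mode II spends the first half of the episode looking for a defector, however well the focal agent behaves. The first exception then rewards a perfect record. The second rewards a defector's first cooperation, slightly less strongly, so conversion stops before the cooperators lose their incentive.

These effects are governed by $\ell(\rho)=\mathbb EU^4$, a smooth count of the defectors.

**Proposition 4.1.** *Fix $b,c,\varepsilon,L$ and $\kappa\in(0,1/2)$. For all sufficiently large $H$, the following hold under $\mathcal R_\varepsilon$ for every $\rho$.*

*(a) $\Delta G[\rho]\le-1$ on $[1/4,1/2]$.*

*(b) If $\rho([0,1/2])\ge\kappa$ and $\rho([1-1/L,1])\ge\kappa$, then $\Delta G[\rho]\ge1$ on $[1-1/L,1]$.*

*(c) If $\rho([1-H^{-2},1])\ge\kappa$ and $\ell(\rho)\ge(1+2\varepsilon)q_H$, then $\Delta G[\rho]\ge1$ on $[1-H^{-2},1]$.*

*(d) If $\ell(\rho)\le(1+5\varepsilon)q_H$, then $\Delta G[\rho]\le-1$ on $[0,1-H^{-3/4}]$.*

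*(e) If $\rho=q\delta_0+(1-q)\delta_1$ with $(1+7\varepsilon)q_H\le q\le1-\kappa$, then $\Delta G[\rho](0)\ge1$.*

We can now state the main result.

**Theorem 4.2.** *Fix $b>c>0$ and $\varepsilon\in(0,1]$. Let $\nu$ be a probability measure on $(0,1)$ that gives positive mass to $(0,\eta)$ and to $(1-\eta,1)$ for every $\eta>0$. For every sufficiently large $H$ there is an $\alpha_0>0$ such that the following holds for each fixed $\alpha\in(0,\alpha_0)$.*

*Draw the $N$ initial policies independently from $\nu$ and use the rule $\mathcal R_\varepsilon$. With probability $1-O(1/N)$ as $N\to\infty$, every policy converges to $0$ or $1$, and*
$$q_H\le\lim_{t\to\infty}q_t\le(1+7\varepsilon)\,q_H .$$

The rule does not depend on $\nu$, $\alpha$ or $N$. Theorems 4.1 and 4.2 together identify $24c/(5bH^2)$ as the asymptotically least defection rate for slow learners in a large population.

**Remark 4.1.** The construction relies on sampling noise. By Proposition 4.1(a), a defector must cross $[1/4,1/2]$ against the gradient. We prove no bound on the time this takes.

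## 5 Comparison with OFT and ROFT

Longer episodes do not give the two standard rules a similar gain.

**Proposition 5.1.** *Under OFT or ROFT, for any $H$, $\alpha$ and $N$, almost surely on the event that every policy converges to $0$ or $1$, we have $\lim_t q_t\ge c/(b+c)$.*

Table 1 evaluates our bounds at the payoffs used in the experiments of [1], for which $c/(b+c)=1/31$.

*Table 1: Exact values of the bounds for $b=3$ and $c=0.1$.*

| $H$ | Variance sufficient for OFT and ROFT [1] | Variance necessary for any rule (Theorem 3.1) | Defection bound for any rule (Theorem 3.2) |
|---|---|---|---|
| 2 | 1/15 | 1/30 | 1/31 |
| 3 | 1/20 | 1/90 | 1/61 |
| 5 | 1/24 | 1/312 | 1/169 |
| 10 | 1/27 | 1/1440 | 1/661 |

## 6 Conclusion

In the model of [1], no stay-or-switch rule removes defection, but a suitable rule reduces it to order $H^{-2}$. We found the optimal constant for slow learners in a large population, and the exact incentive that a unit of variance can provide. Our rule is imposed by a matchmaker and remembers the focal agent's actions across partnerships. Three questions remain open: the optimal constant at large learning rates, the best defection rate within a given training time, and the best rule that agents would adopt voluntarily.

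## A Derivations

### A.1 Rewards under a General Rule

Take $x\in(0,1)$; bounds at the endpoints follow by continuity. Let $\mathcal F_h=\sigma(a_0,\dots,a_{h-1})$ and define the score
$$S_h=\sum_{l<h}\frac{a_l-x}{x(1-x)} .$$
It is a mean-zero martingale with $S_h\le h/x$. If $\varphi$ is a bounded function of $a_0,\dots,a_{h-1}$ and of independent randomness, then $\frac{d}{dx}\mathbb E\varphi=\mathbb E[\varphi S_h]$. Since (1) can be written as $\Delta z=2\alpha x(1-x)\sum_lr_lS_{l+1}$, this gives (2).

We collect the remaining randomness in $\mathcal E$, which is independent of the focal actions. It consists of policies $Y_0,\dots,Y_{H-1}\sim\rho$, uniform variables $\omega_0,\dots,\omega_{H-1}$ on $[0,1]$, and the rule's coins, all independent. An opponent arriving in round $s$ has policy $Y_s$. An opponent with policy $y$ cooperates in round $h$ if $\omega_h\le y$.

Let $I_{s,h}(y)$ indicate that, with $Y_s$ set to $y$, an opponent arrives in round $s$ and is present in round $h$. Exactly one opponent is present in each round, so $\sum_{s\le h}I_{s,h}(Y_s)=1$. Hence
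$$M(x)=H(1-q)+\operatorname{Cov}(Y,g(Y)),\qquad g(y)=\sum_{0\le s\le h<H}\mathbb EI_{s,h}(y). \tag{3}$$
As $\mathbb ES_h=0$, we also have, for any constant $y_0$,
$$M'(x)=\sum_{s=0}^{H-1}\mathbb E\Big[(Y_s-y_0)\sum_{h=s}^{H-1}S_hI_{s,h}(Y_s)\Big]. \tag{4}$$
Given $\mathcal E$, the first round after an opponent has left is a stopping time for $(\mathcal F_h)$. We set it to $H$ if the opponent is kept to the end.

### A.2 Rewards under $\mathcal R_\varepsilon$

In a $(D,m)$-search, let $n_s$ be the probability that a fresh opponent arrives in round $s$ of the search, so $n_0=1$. That opponent is present in round $h$ with probability $U^{\min(h-s,m)}$. The opponent in round $h$ therefore defects with probability $q+\lambda_h$, where
$$\lambda_h=\sum_{s<h}n_s\operatorname{Cov}\big(U,U^{\min(h-s,m)}\big)\ge0 . \tag{5}$$
By symmetry, the opponent in a $(C,m)$-search defects with probability at most $q$.

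**Mode I.** Here $M(x)$ is a constant plus $\Gamma x^L$. The number $\Gamma\in[0,H]$ is the difference in expected opponent cooperations between the two searches over $H-L$ rounds.

**Mode II.** Let $n_s$ and $\lambda_h$ now refer to $m=2$, and put
$$\pi=\mathbb EU^2,\qquad Z=\mathbb E[U(U-q)^2],\qquad W=\operatorname{Cov}(U,U^2)=Z+q\operatorname{Var}(\rho).$$
Let $d_j=\lambda_j-\lambda_{j-1}$. Then $d_1=\operatorname{Var}(\rho)\ge Z$. For $j\ge2$, the inequality $n_{j-1}\ge(1-q)n_{j-2}$ gives
$$d_j=(n_{j-1}-n_{j-2})\operatorname{Var}(\rho)+n_{j-2}W\ge n_{j-2}Z\ge0 . \tag{6}$$

Consider the first exception in a round $h\ge K$. Let $k$ be the length of the focal agent's opening run of cooperations, capped at $h$. If $k\ge K$, the search last restarted in round $k$. This raises the opponent's probability of cooperating by $\lambda_h-\lambda_{h-k}=\sum_{j=1}^kd_{h-j+1}$. The total contribution is
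$$M_C(x)=\sum_{h=K}^{H-1}\sum_{j=1}^hd_{h-j+1}\,x^{k_j}.$$
Since $\sum_{h=K}^{H-1}\sum_{j=1}^hk_j=B_H$ and $\lambda_K\le\lambda_h\le1$ for $h\ge K$,
$$x^H\max\Big\{B_H\min_{1\le j<H}d_j,\ K(H-K)\lambda_K\Big\}\le M_C'(x)\le H^2x^{K-1}. \tag{7}$$

The two exceptions occur on disjoint sets of focal action sequences. The focal agent meets the condition of the second in round $k$ with probability $w_kx(1-x)^{k-1}$, where $w_K=K$ and $w_k=1$ for $k>K$. Replacing a qualifying opponent, which would otherwise stay locked, gains in expectation
$$g_k=(H-k)\operatorname{Cov}(U,U^3)\sum_{s=0}^{k-3}n_s,\qquad 0\le g_k\le k(H-k)\,\ell(\rho).$$
Put $M_D(x)=\sum_{k=K}^{H-1}w_kg_k\,x(1-x)^{k-1}$. The derivative of $x(1-x)^{k-1}$ is $(1-x)^{k-2}(1-kx)$, and $\sum_kw_kk(H-k)=B_H$. Hence
$$M_D'\le B_H\,\ell(\rho)\ \text{ on }[0,1],\qquad M_D'\le0\ \text{ on }[\tfrac1K,1],\qquad M_D'\ge-HB_H2^{2-K}\ \text{ on }[\tfrac12,1]. \tag{8}$$

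Combining the two modes,
$$\Delta G[\rho](x)=\frac{b\varepsilon}{1+\varepsilon}\,\Gamma Lx^{L-1}+\frac{b\,M_C'(x)}{1+\varepsilon}+\frac{b\,M_D'(x)}{1+6\varepsilon}-cH . \tag{9}$$

## B Missing Proofs

### B.1 Reward Bounds

For $0\le j\le H$, define the optimal stopping values
$$V_j^\pm=\max_{j\le\tau\le H}\mathbb E\Big[\pm\sum_{h=j}^{\tau-1}S_h\,\Big|\,\mathcal F_j\Big]\ge0,\qquad v_j^\pm=\mathbb EV_j^\pm,$$
where $\tau$ ranges over stopping times. Note that $V_H^\pm=0$.

**Lemma B.1.** *For $0\le j<H$, we have $v_j^\pm\le\sum_{h=j}^{H-1}h$ and $v_j^-\le k_j(H-k_j)/x$. Moreover,*
$$\sum_{j=1}^{H-1}(v_j^++v_j^-)\le P_H+B_H .$$

*Proof.* Let $h\ge1$ and $k=\lfloor hx\rfloor+1$. The score identity applied to $\mathbf 1\{\sum_{l<h}a_l\ge k\}$ gives
$$\mathbb E(S_h)_-=\mathbb E(S_h)_+=h\,\mathbb P(\mathrm{Bin}(h-1,x)=k-1).$$
This is at most $h$, and at most $h\max(x,1-x)$ if $h\ge2$. The first bound follows from $v_j^\pm\le\sum_{h=j}^{H-1}\mathbb E(S_h)_+$.

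By the martingale property,
$$\mathbb E\Big[-\sum_{h=j}^{\tau-1}S_h\Big]=\mathbb E\sum_{h=\tau}^{H-1}S_h=\mathbb E[(H-\tau)S_\tau]\le\frac1x\max_{j\le k\le H}k(H-k).$$
The maximum is attained at $k_j$, which gives the second bound.

For the last bound we may assume $x\ge1/2$, since replacing $x$ by $1-x$ exchanges $v^+$ and $v^-$. Let $A^\pm=\sum_{j=1}^{H-1}v_j^\pm$ and $B'=B_H-(H-1)$. The estimates above give
$$A^\pm\le1+x(P_H-1)\le P_H,\qquad A^-\le H-1+B'/x,$$
where the second inequality uses $v^-_{H-1}\le H-1$. If $x(P_H-1)\ge B'$, then
$$A^++A^-\le P_H+B_H-(1-x)(P_H-1-B'/x)\le P_H+B_H .$$
Otherwise $A^++A^-\le P_H+1+B'\le P_H+B_H$. ∎

The next lemma uses a layer-cake argument. A related inequality, with a maximum in place of the minimum, is proved in the same way in [11].

**Lemma B.2.** *If $Y,Y'\sim\rho$ are independent and $u\ge0$ is bounded, then*
$$\tfrac12\mathbb E\big[(Y-Y')^2\min\{u(Y),u(Y')\}\big]\le\operatorname{Var}(\rho)\,\mathbb Eu(Y).$$

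*Proof.* For $u=\mathbf 1_E$, the left side equals
$$\rho(E)\,\mathbb E[(Y-\mathbb EY)^2\mathbf 1_E(Y)]-\big(\mathbb E[(Y-\mathbb EY)\mathbf 1_E(Y)]\big)^2\le\rho(E)\operatorname{Var}(\rho).$$
Apply this to $E=\{u>t\}$ and integrate over $t>0$. ∎

**Proof of Theorem 3.1.** *Upper bound.* By (4) with $y_0=\mathbb EY$,
$$M'(x)=\sum_s\operatorname{Cov}(Y,f_s(Y)),\qquad f_s(y)=\mathbb E\sum_{h\ge s}S_hI_{s,h}(y).$$
Fix $y>y'$ and compare the episodes with $Y_s=y$ and $Y_s=y'$, sharing all other randomness. Let $E_l$ be the event that $I_{s,l}(y)=1$ and $\omega_s,\dots,\omega_{l-1}\notin(y',y]$. On $E_l$ we also have $I_{s,l}(y')=1$.

The two episodes differ only on the disjoint events $E_l\cap\{\omega_l\in(y',y]\}$, for $l\ge s$. On such an event, the indicators agree for $h\le l$. Given $\mathcal E$ and $\mathcal F_{l+1}$, the remaining difference $\sum_{h>l}S_h(I_{s,h}(y)-I_{s,h}(y'))$ has mean at most $V_{l+1}:=V_{l+1}^++V_{l+1}^-$. Since $\omega_l$ is independent of $(\mathbf 1_{E_l},V_{l+1})$,
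$$f_s(y)-f_s(y')\le(y-y')\sum_{l\ge s}\mathbb E[\mathbf 1_{E_l}V_{l+1}]\le(y-y')\min\{u_s(y),u_s(y')\},$$
where $u_s(y)=\sum_{l\ge s}\mathbb E[I_{s,l}(y)V_{l+1}]$.

We have $\operatorname{Cov}(Y,f_s(Y))=\frac12\mathbb E[(Y-Y')(f_s(Y)-f_s(Y'))]$. Lemma B.2 and the identity $\sum_{s\le l}I_{s,l}(Y_s)=1$ therefore give
$$M'(x)\le\operatorname{Var}(\rho)\sum_s\mathbb Eu_s(Y)=\operatorname{Var}(\rho)\sum_{l=0}^{H-1}\mathbb EV_{l+1}.$$
By Lemma B.1, the last sum is at most $P_H+B_H$.

*Sharpness.* Call the focal agent clean if it has not defected in the episode. Call the opponent clean if it has not defected since arriving. Before round $h$, keep the opponent exactly when both are clean, or neither is clean, or the focal agent is clean and $h<K$.

The function $g$ in (3) is a polynomial in $y$, $x$ and the moments of $\rho$. Write the covariance in (3) in terms of $Y-Y'$ as above and apply the mean value theorem. As $\eta\to0$, the ratio $M'(x)/\operatorname{Var}(\rho)$ tends, uniformly on $[1-\eta,1]$, to $\partial_x\partial_yg$ at $x=y=1$ and $\rho=\delta_1$.

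At $y=1$ and $\rho=\delta_1$, the derivative $\partial_yg$ sums the effects of a single opponent defection. Thus
$$\partial_yg=\sum_{j=1}^{H-1}\mathbb E[\sigma_j-\tau_j].$$
Here $\sigma_j$ is the first round after the opponent of round $j-1$ has left, if it always cooperates. The round $\tau_j$ is defined in the same way when it defects in round $j-1$ only.

A clean opponent is kept for as long as the focal agent is clean, so $\mathbb E\sigma_j=j+\sum_{h=j}^{H-1}x^h$. The defecting opponent is dropped before round $k_j$ if the focal agent is still clean, and is otherwise kept to the end. So $\mathbb E\tau_j=H-(H-k_j)x^{k_j}$. Differentiating at $x=1$ and summing over $j$ gives $P_H+B_H$. ∎

**Proof of Proposition 3.1.** Take $y_0=1$ in (4) and condition the $s$th term on $\mathcal E$ and $\mathcal F_s$. That term is at most $\mathbb E[(1-Y_s)V_s^-]=qv_s^-$. Summing the first two bounds of Lemma B.1 over $0\le s<H$ gives the two claims. ∎

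### B.2 Lower Bounds on Defection

For $A>0$, put $q^*=A/(A+b\bar B_H)$. Jensen's inequality gives, for every $\rho$,
$$\int(b\bar B_Hqx-Ax^2)\,d\rho(x)\le(A+b\bar B_H)(1-q)(q-q^*)\le b\bar B_H(q-q^*). \tag{10}$$
The second step uses $(1-q)(q-q^*)=(1-q^*)(q-q^*)-(q-q^*)^2$.

**Proof of Theorem 3.2.** Along each trajectory, Proposition 3.1 gives
$$\frac{d}{dt}e^z=2\alpha x^2\Delta G\le2\alpha\,(b\bar B_Hq_tx-cHx^2).$$
Since $e^z>0$, the average of the last bracket over $[0,T]$ is at least $-\min\{cH,\ e^{z(0)}/(2\alpha T)\}$. The integral of this bound against $\rho_0$ tends to $0$ by dominated convergence. Now apply (10) with $A=cH$. ∎

For the agent-based model we need a one-step estimate.

**Lemma B.3.** *Let $\varphi\in C^2(\mathbb R)$ satisfy $|\varphi''|\le\theta|\varphi'|$, where $\theta\alpha\Lambda\le1$. Then the focal agent's update satisfies*
$$\mathbb E\varphi(z+\Delta z)-\varphi(z)=2\alpha x(1-x)\varphi'(z)\,(\Delta G+\xi)\quad\text{for some }|\xi|\le\theta\alpha\Lambda^2/2 .$$

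*Proof.* We have $0\le R^h\le H(b+c)$. So (1) gives $|\Delta z|\le\alpha\Lambda$ and, by Cauchy–Schwarz, $\mathbb E(\Delta z)^2\le\alpha^2\Lambda^2x(1-x)$. Grönwall's inequality gives $|\varphi'(z+s)|\le e^{\theta|s|}|\varphi'(z)|$. The remainder in the first-order Taylor expansion is therefore at most
$$|\varphi'(z)|\,\frac{e^{\theta|\Delta z|}-1-\theta|\Delta z|}{\theta}\le\theta|\varphi'(z)|(\Delta z)^2 .$$
The claim follows from (2). ∎

**Proof of Theorem 4.1.** (i) Fix $t_0$ and $\bar q<3c/(b(H^2-1))$, and note that $\bar q<1$. Stop at the first $t\ge t_0$ with $q_t>\bar q$. From $t_0$ until then, Proposition 3.1 gives $\Delta G\le-a$ on $[0,1]$, for a constant $a>0$.

Choose $\theta>0$ with $\theta\alpha\Lambda\le1$ and $\theta\alpha\Lambda^2\le a$. By Lemma B.3, the stopped process $\sum_ie^{\theta z_i}$ is a nonnegative supermartingale. Before stopping, its drift is at most
$$-\frac{\alpha a\theta}{N}\sum_ix_i(1-x_i)e^{\theta z_i}.$$
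Almost surely the process is bounded and its drifts are summable. If it is never stopped, this forces every $z_i\to-\infty$, and hence $q_t\to1>\bar q$. So it is stopped almost surely. Taking all $t_0$ and all rational $\bar q$ proves (i).

(ii) The assumption $A>0$ implies $\alpha\Lambda<1$. By Lemma B.3 with $\varphi=e^z$, Proposition 3.1 and (10),
$$X_t=\sum_ie^{z_i(t)}+2\alpha b\bar B_H\sum_{s<t}(q^*-q_s)$$
is a supermartingale. Stop it when the second sum first falls below $-n$. It is then bounded below, so it has a finite limit almost surely. On the event that the second sum tends to $+\infty$, the process is never stopped for some $n$, and $X_t\to\infty$. This event therefore has probability zero, which implies (ii). ∎

### B.3 The Near-Optimal Rule

**Proof of Proposition 4.1.** All estimates are as $H\to\infty$, uniformly in $\rho$. The first two terms of (9) are nonnegative. By (7), $M_C'=o(1)$ on $[0,1-H^{-3/4}]$. By (8), $M_D'\ge-o(1)$ on $[1/2,1]$.

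(a) The first term of (9) is at most $bHL2^{1-L}\le cH/2$, and $M_D'\le0$. Hence $\Delta G\le-cH/2+o(1)$.

(b) In the $(D,J)$-search, each opponent is locked with probability $\mathbb EU^J\ge\kappa2^{-J}=\Omega(H^{-0.7})$. Each trial takes at most $J$ rounds, so locking takes $o(H)$ rounds in expectation. Whenever it is found, the locked opponent has mean defection probability
$$\frac{\mathbb EU^{J+1}}{\mathbb EU^J}\ge(\mathbb EU^J)^{1/J}\ge\frac{\kappa^{1/J}}{2}.$$
Likewise, the $(C,J)$-search locks within $o(H)$ expected rounds, on an opponent with mean policy at least $\kappa^{1/J}(1-1/L)$. Thus $\Gamma\ge(1/2-1/L-o(1))H\ge H/3$. On $[1-1/L,1]$ we have $x^{L-1}\ge1/3$. The first term of (9) is therefore at least $b\varepsilon LH/18\ge2bH$, which proves (b).

(c) On this interval $x^H=1-o(1)$. We split into two cases according to $\pi=\mathbb EU^2$.

Suppose $\pi\ge H^{-6/5}$, and let $U'$ be an independent copy of $U$. Since $\mathbb P(U'\le H^{-2})\ge\kappa$,
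$$W=\mathbb E[(U-U')_+^2(U+U')]\ge\kappa\,\mathbb E(U-H^{-2})_+^3\ge\kappa(\sqrt\pi-H^{-2})^3\ge\kappa\pi^{3/2}/8 .$$
Each trial of the $(D,2)$-search takes at most two rounds and locks with probability $\pi$. So
$$\sum_{s\le K-2}n_s\ge\sum_{0\le i<\lfloor K/2\rfloor}(1-\pi)^i\ge\tfrac12\min\{\lfloor K/2\rfloor,1/\pi\}.$$
By (5), $\lambda_K=\Omega(\min\{H\pi^{3/2},\pi^{1/2}\})=\Omega(H^{-4/5})$. By (7), $M_C'=\Omega(H^{6/5})$, which dominates $cH$.

Suppose instead that $\pi<H^{-6/5}$, so $q\le\sqrt\pi=o(1)$. No fresh opponent arrives in round $s$ only if one has been locked, or if one arrived in round $s-1$ and defected. Hence $n_s\ge1-H\pi-q=1-o(1)$. The triangle inequality in $L^2$ gives
$$\sqrt Z\ge\|U^2-qU\|_2\ge\sqrt{\ell(\rho)}-\pi=(1-o(1))\sqrt{\ell(\rho)},$$
because $\sqrt{\ell(\rho)}=\Omega(1/H)$. By (6) and (7), $M_C'\ge(1-o(1))B_H\,\ell(\rho)$. Therefore
$$\Delta G\ge cH\Big(\frac{1+2\varepsilon}{1+\varepsilon}-1-o(1)\Big)\ge1 .$$

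(d) Here $q\le\ell(\rho)^{1/4}=O(H^{-1/2})$. Relative to a fresh opponent, the $(C,J)$-search gains at most $q$ per round. By (5), the $(D,J)$-search loses at most $2q+H\ell(\rho)$ per round. Hence $\Gamma=o(H)$, and (8) gives
$$\Delta G\le cH\Big(\frac{1+5\varepsilon}{1+6\varepsilon}-1+o(1)\Big)\le-1 .$$

(e) Here $n_s=(1-q)^s$, so $g_k=(H-k)\big[(1-q)-(1-q)^{k-1}\big]$. Thus $M_D'(0)=\sum_kw_kg_k$ is concave in $q$, and it suffices to bound it at the two endpoints. At $q=(1+7\varepsilon)q_H$ it equals $(1-o(1))B_Hq$. At $q=1-\kappa$ it is $\Omega(H^2)$. So on the whole interval,
$$\Delta G[\rho](0)\ge cH\Big(\frac{1+7\varepsilon}{1+6\varepsilon}-1-o(1)\Big)\ge1 .\qquad∎$$

We need two further lemmas. The first controls a population average over an unbounded time interval.

**Lemma B.4.** *Let $f:\mathbb R\to[0,1]$ and $\bar f_t=\frac1N\sum_if(z_i(t))$, and let $\sigma\le\tau$ be stopping times. Suppose that for $\sigma\le t<\tau$, whichever agent $i$ is focal, the conditional mean increment of $f(z_i)$ is nonpositive. Given the past at $\sigma<\infty$, the probability that $\bar f_t\ge\bar f_\sigma+\eta$ for some $t\in[\sigma,\tau]$ is at most $1/(N\eta^2)$.*

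*Proof.* Let $\chi_t$ be the increment of $f$ for the focal agent. The increment of $2f-f^2$ is $2(1-f)\chi_t-\chi_t^2$, whose conditional mean is at most that of $-\chi_t^2$. Since $\sum_i(2f-f^2)(z_i)\in[0,N]$, we obtain $\mathbb E\sum_{\sigma\le t<\tau}\chi_t^2\le N$. So $\bar f$ has nonpositive drift, and its martingale part has total variance at most $1/N$. Doob's maximal inequality gives the claim. ∎

**Lemma B.5.** *Fix a rule. Almost surely on the event that every policy converges to $0$ or $1$, with limiting distribution $\rho_\infty$, the following hold. If some policy tends to $0$, then $\Delta G[\rho_\infty](0)\le0$. If some policy tends to $1$, then $\Delta G[\rho_\infty](1)\ge0$.*

*Proof.* Suppose $z_i\to-\infty$ and $\Delta G[\rho_\infty](0)>0$. By continuity, the drift of $z_i$ is eventually positive, so its martingale part tends to $-\infty$. But a martingale with bounded increments almost surely either has a finite limit or is unbounded in both directions [13, Theorem 4.3.1]. The other case is symmetric. ∎

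**Proof of Theorem 4.2.** Let $z_-=\ln(L-1)$ and $z_+=\ln(H^2-1)$ be the logits of $1-1/L$ and $1-H^{-2}$. Put
$$\kappa=\tfrac15\min\{\nu(z<-1),\ \nu(z>z_-+1)\}>0 .$$
Take $H$ large enough that Proposition 4.1 holds and
$$z_+>z_-,\qquad\Lambda\ge1,\qquad H^{-3}\le\varepsilon q_H,\qquad(1+5\varepsilon)q_H<\kappa/16 .$$
Put $\theta=1/(\alpha\Lambda^2)$, so that Lemma B.3 applies with $|\xi|\le1/2$. Let $\gamma\in(0,1)$ be the minimum of $x(1-x)/\Lambda^2$ over $z\in[z_-,z_++1]$. Choose $\alpha_0$ so that every $\alpha<\alpha_0$ gives
$$\theta\ge4,\qquad\big(\theta(z_+-z_-)/\gamma+1\big)\,e^{1-\theta}\le\kappa/2 . \tag{11}$$
From now on, constants may depend on everything except $N$. Letters (a)–(e) refer to Proposition 4.1.

*Step 1: a group of cooperators forms.* Let $T=\lceil N\theta(z_+-z_-)/\gamma\rceil$. Define the moving level $s_t=z_-+(z_+-z_-)\min(t/T,1)$ and the averages
$$\Phi_t=\frac1N\sum_i\min\{1,e^{\theta z_i(t)}\},\qquad\Psi_t=\frac1N\sum_i\min\{1,e^{-\theta(z_i(t)-s_t)}\}.$$
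Initially both have mean at most $1-5\kappa+e^{-\theta}$. By Chebyshev's inequality, both start below $1-4\kappa$ with probability $1-O(1/N)$. While both are at most $1-\kappa$, the hypothesis of (b) holds. We bound their drifts during this period, for $t<T$.

For $\Phi$, consider the focal agent. If $z\ge0$, its term cannot increase. If $-1\le z<0$, its term has nonpositive drift by (a) and Lemma B.3. If $z<-1$, its new term is at most $e^{1-\theta}$. So $\Phi$ has drift at most $e^{1-\theta}/N$.

For $\Psi$, a term with $z_i\le s_t$ cannot increase. If $z_i>s_t$, then (b) and Lemma B.3 bound the expected next value of the term by its current value times
$$e^{\gamma/N}\Big(1-\frac{x_i(1-x_i)}{N\Lambda^2}\Big).$$
This factor is at most $1$ if $z_i\le z_++1$. Otherwise it is at most $1+2/N$, and the term is at most $e^{-\theta}$. So $\Psi$ also has drift at most $e^{1-\theta}/N$.

By (11), each accumulated drift up to time $T$ is at most $\kappa$. All increments are at most $2/N$ in size, so each martingale part has variance at most $4T/N^2=O(1/N)$. Stop when either average exceeds $1-\kappa$ and apply Doob's inequality. With probability $1-O(1/N)$, we obtain $\Phi_T,\Psi_T\le1-2\kappa$. We condition on such a history.

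*Step 2: the cooperators persist.* Define
$$\hat\ell_t=\frac1N\sum_i\max\{1-x_i(t),H^{-3/4}\}^4,\qquad\text{so that}\qquad\ell(\rho_t)\le\hat\ell_t\le\ell(\rho_t)+\varepsilon q_H .$$
The bound on $\Phi_T$ gives $\hat\ell_T\ge\kappa/16>(1+5\varepsilon)q_H$. Let $\zeta$ be the first $t\ge T$ at which
$$\Psi_t>1-\kappa\qquad\text{or}\qquad\hat\ell_t<(1+3\varepsilon)q_H .$$
For $T\le t<\zeta$, (c) gives $\Delta G\ge1$ on $\{z\ge z_+\}$. By Lemma B.3, the function $f(z)=\min\{1,e^{-\theta(z-z_+)}\}$ satisfies the hypothesis of Lemma B.4 on $[T,\zeta]$. So the probability that $\zeta$ is finite with $\Psi_\zeta>1-\kappa$ is at most $1/(N\kappa^2)$.

*Step 3: each agent has few interior updates.* Fix $R\ge z_+$ and an agent $i$. We claim that the expected number of $t\in[T,\zeta)$ at which $i$ is focal with $|z_i|\le R$ is bounded independently of $N$.

Before $\zeta$, the mean policy is at least $\kappa/2$. With probability at least $x^H\kappa/2$, the focal agent therefore cooperates throughout and its opponent cooperates in round $0$. In that case (1) gives $\Delta z\ge2\alpha b(1-x)$. Both quantities are bounded below on $[-R,R+1]$.

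Hence there are $n$ and $p>0$, independent of $N$, with the following property. From any state with $|z_i|\le R$, with probability at least $p$, either $z_i\ge R+1$ or $\zeta$ occurs within $n$ updates of agent $i$.

While $z_i>R$ and $t<\zeta$, the process $e^{-\theta z_i}$ is a supermartingale. So from $z_i\ge R+1$, the agent returns to $(-\infty,R]$ before $\zeta$ with probability at most $e^{-\theta}\le1/2$. Each attempt is thus the last with probability at least $p/2$, and the expected count is at most $2n/p$.

*Step 4: the last defectors persist.* Put $\tau_0=T$. Let $\sigma_k$ be the first time after $\tau_{k-1}$ with $\hat\ell\le(1+4\varepsilon)q_H$. Let $\tau_k$ be the first time after $\sigma_k$ with $\hat\ell>(1+5\varepsilon)q_H$. For $\sigma_k\le t<\tau_k$, (d) applies.

Consider $f=1-\max\{1-x,H^{-3/4}\}^4$ during such an interval. If $x\ge1-H^{-3/4}$, then $f$ is at its maximum. Otherwise $f$ agrees at the current point with its upper bound $\varphi=1-(1-x)^4$. As a function of $z$, $\varphi$ is increasing and satisfies $|\varphi''|\le4|\varphi'|$. By (d) and Lemma B.3, $f$ has nonpositive drift.

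For large $N$, we have $\hat\ell_{\sigma_k}\ge(1+4\varepsilon)q_H-1/N\ge(1+3.5\varepsilon)q_H$. By Lemma B.4, the conditional probability that $\hat\ell$ falls below $(1+3\varepsilon)q_H$ during $[\sigma_k,\tau_k]$ is at most $4/(N\varepsilon^2q_H^2)$.

It remains to count these intervals. Define $\tilde\ell$ by capping each term of $\hat\ell$ at $1-\varepsilon q_H/2$. Then $0\le\hat\ell-\tilde\ell\le\varepsilon q_H/2$, so $\tilde\ell$ falls by at least $\varepsilon q_H/2$ between $\tau_{k-1}$ and $\sigma_k$. Each update changes $\tilde\ell$ by at most $1/N$, and changes it only if the focal logit lies in a fixed bounded interval. By Step 3, the expected total variation of $\tilde\ell$ on $[T,\zeta]$ is $O(1)$. So the expected number of $k$ with $\sigma_k<\zeta$ is $O(1)$.

Summing over $k$ and using Step 2 gives $\mathbb P(\zeta<\infty)=O(1/N)$.

*Step 5: the limit.* Work on the event $\zeta=\infty$. Almost surely each agent is updated infinitely often. By Step 3, only finitely many of its updates occur in any bounded interval. Since the steps are bounded, each $z_i$ tends to $+\infty$ or to $-\infty$.

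Hence $\rho_t\to q_\infty\delta_0+(1-q_\infty)\delta_1$ for some $q_\infty$, and $\ell(\rho_t)\to q_\infty$. The definition of $\zeta$ gives $(1+2\varepsilon)q_H\le q_\infty\le1-\kappa$. In particular, some policy tends to $0$. Lemma B.5 and (e) then give $q_\infty<(1+7\varepsilon)q_H$. ∎

### B.4 OFT and ROFT

**Proof of Proposition 5.1.** Let the limit be $q\delta_0+p\delta_1$ with $p=1-q$. There is nothing to prove if $p=0$. Otherwise, let $m_h$ be the probability that the opponent in round $h$ cooperates, so $m_0=p$.

Under OFT, $m_{h+1}=p+qxm_h$. Hence
$$M'(1)=\sum_{j=1}^{H-1}j(H-j)pq^j\le Hq/p .$$
Under ROFT, $1-m_{h+1}=q+p(1-x)(1-m_h)$. Hence $M'(1)=(H-1)pq\le Hq/p$.

In both cases Lemma B.5 gives $bq/p\ge c$, that is, $q\ge c/(b+c)$. ∎
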